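# Preemptive Weighted Flow Time Is Hard with Two Sizes or Two Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that minimizing weighted flow time on a single machine with preemption is strongly NP-hard when every job has size 1 or 2 and all release dates are integers. The same holds for any fixed pair of distinct integer sizes. We also show that the problem is strongly NP-hard for any fixed pair of distinct positive rational weights. In both cases the ratio $P$ of largest to smallest size and the ratio $W$ of largest to smallest weight are $O(1)$. Thus, unless P = NP, the approximation schemes of Chekuri and Khanna cannot be made exact or fully polynomial even on these instances.

Their dynamic program solves instances with $n_p$ distinct sizes and $n_w$ distinct weights exactly in $n^{O(n_pn_w)}$ time. Under the Exponential Time Hypothesis, each factor of this exponent is nearly optimal on its own. There is no $n^{o(n_w/\log^2 n_w)}$ time exact algorithm for sizes in $\{1,2,3\}$, and no $n^{o(n_p/\log^2 n_p)}$ time exact algorithm for weights in $\{1,2,3\}$.

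## 1. INTRODUCTION

In the weighted flow time problem, $n$ jobs with sizes, weights and release dates are to be scheduled preemptively on one machine. The flow time of a job runs from its release to its completion, and the goal is to minimize the weighted sum of flow times. Two cases are solved by greedy rules. With a single weight it is optimal to run the job with the least remaining work [19]. With unit sizes and integer release dates it is optimal to run the heaviest job. The general problem is strongly NP-hard [16].

Chekuri and Khanna [3] gave the first approximation schemes. They group jobs of similar size and weight, and use dynamic programming over schedules that finish each group nearly in order of arrival. This yields a $(1+\epsilon)$-approximation in $n^{O(\ln W\ln P/\epsilon^3)}$ time and, with further ideas, a PTAS for fixed $P$. Identical jobs can be finished in order of arrival at no loss. Hence the same dynamic program [3, Theorem 2] finds an optimal schedule in $n^{O(n_pn_w)}$ time, where $n_p$ and $n_w$ count the distinct sizes and weights. Later work gave constant factor approximations for general instances [2, 9, 18] and finally a PTAS [1]. Wiese [21] gave a fixed-parameter approximation scheme for bounded integer sizes and weights.

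Much less is known about where approximation becomes necessary. It is noted in [3] that the problem stays strongly NP-hard when $P$ and $W$ are $O(1)$. However, the underlying reduction encodes the numbers of a 3-Partition instance in both the sizes and the weights, so it needs many distinct values of each. This leaves room for substantial improvements to [3]. The PTAS for fixed $P$ might become an exact algorithm when sizes are small integers. Or a constant number of weights might be as easy as one, in which case rounding the weights alone would give a PTAS for fixed $W$. To our knowledge, no hardness result has been published for a constant number of sizes or for a constant number of weights.

**Results:** We rule out both possibilities, unless P = NP, at the first step beyond the greedy cases.

- The problem is strongly NP-hard for any two fixed distinct integer sizes, with integer release dates and $W=O(1)$. For sizes 1 and 2 it suffices to have $W\le 3$ (Theorem 1).
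- For every fixed rational $W>1$ and every $\delta>0$, it is strongly NP-hard when all weights lie in $\{1,W\}$ and $P\le W+\delta$ (Theorem 2).
- Assume the Exponential Time Hypothesis (ETH). For sizes in $\{1,2,3\}$, the exponent in the running time $n^{O(n_w)}$ is optimal up to a factor $O(\log^2 n_w)$. The symmetric statement holds for weights in $\{1,2,3\}$ (Theorem 3).

**Techniques:** With two sizes there is no number problem to encode, so we reduce from Independent Set. We tune the instance so that the waiting jobs of each size behave like a stack. A stack can connect moments of time by non-crossing arcs, as on one page of a book embedding. Two stacks can therefore draw a planar graph, and three can draw any graph. Each vertex becomes a ring of such arcs, and the jobs on a ring can be placed in exactly two ways at minimum cost. We prove this by constructing prices for the moments of time, which form a dual solution of a transportation problem.

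It remains to penalize choosing both ends of an edge. With two sizes we use a job that arrives one time unit early and may or may not be worth a preemption. With two weights we use a job that arrives slightly late, so that it cannot benefit if the machine is too far ahead of schedule.

Cutting the time line into windows with urgent jobs, and filling the windows with jobs whose weight equals their size, goes back to the classical reductions [17, 16]. The closest work in spirit is that of Elffers and de Weerdt [7]. They show that *non-preemptive* scheduling with release dates and deadlines is NP-complete for two non-unit job lengths, and they too keep one nested stack of jobs per length. Their proof relies on deadlines and forced idle time, neither of which is available here. Their problem is polynomial when the short length is 1 [20]. Heeger and Hermelin [12] prove bounds similar in form to Theorem 3 for the weighted number of tardy jobs, a problem that is polynomial when either $n_p$ or $n_w$ is constant.

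**Organization:** Section 2 lays out a graph as a system of rings. Section 3 turns the layout into a transportation problem. We realize this problem with few sizes in Section 4 and with few weights in Section 5. Section 6 derives the running time bounds, and Section 7 lists open problems.

### 1.1 Notation

A job $x$ has size $p(x)$, weight $w(x)$, release date $r(x)$ and completion time $C(x)$. We work with $\sum_x w(x)C(x)$, which differs from the weighted flow time by a known constant, and write OPT for its minimum. For a job set $S$, let $p(S)$ be its total size and $r(S)$ its earliest release date. Any schedule of $S$ alone that never idles unnecessarily ends at time
$$M(S)=\max_{\emptyset\ne X\subseteq S}\big(r(X)+p(X)\big).$$
For an order $\pi$ of the jobs, let $S_x$ consist of $x$ and its predecessors. Then
$$\mathrm{OPT}=\min_\pi F(\pi),\qquad F(\pi)=\sum_x w(x)M(S_x).\tag{1}$$
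Indeed, $C(x)\ge M(S_x)$ in a schedule with completion order $\pi$, and $C(x)\le M(S_x)$ when $\pi$ is used as a priority order. In particular, some priority schedule is optimal.

Our instances have rational data of polynomial magnitude, and the values of OPT to be distinguished differ by at least an inverse polynomial. By (1), rounding the non-integer data to a sufficiently fine inverse polynomial grid preserves this gap. Rounding does not increase the number of distinct values. Scaling then gives polynomially bounded integers.

Throughout, $G=(V,E)$ is a sufficiently large graph without isolated vertices, and $\alpha(G)$ is its independence number. For $I\subseteq V$, we let $\chi_v$ indicate whether $v\in I$, and let $e(I)$ count the edges inside $I$. We treat two settings together:

- $m=2$, the graph $G$ is planar, and $q_1<q_2$ are fixed coprime positive integers;
- $m=3$, the graph $G$ is arbitrary, and $(q_1,q_2,q_3)=(1,2,3)$.

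Let $b=q_1$, $a=q_m$ and $U=q_{m-1}q_m$. Every $q_d$ divides $U$. Constants in $O(\cdot)$ may depend on these numbers.

## 2. RING LAYOUTS

**DEFINITION 2.1.** *A layout of $G$ with cap page $c\in\{1,m\}$ consists of points $1,\dots,N$ and pairs of points called links. Each link is placed on one of the pages $1,\dots,m$, and the following conditions hold.*

1. *Every point lies in exactly two links, which are on different pages. Links on the same page do not cross.*
2. *The cycles formed by the links, called rings, correspond to the vertices of $G$. Every ring has a point whose links are on pages $m-1$ and $m$.*
3. *Every edge $uv$ has a block of four consecutive points $f_1,f_2,f_3,f_4$, all with links on pages $1$ and $m$. Here $f_1f_2$ is a link of ring $u$ and $f_3f_4$ is a link of ring $v$. These two links, called caps, are on page $c$. Different blocks are disjoint.*
4. *The rings are oriented so that every cap points to the right.*

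**LEMMA 1.** *For either choice of $c$, a layout can be computed in polynomial time, with $N=O(|E|)$ if $m=2$ and $N=O(|E|\log|E|)$ if $m=3$.*

PROOF. Subdivide each edge of $G$ by a midpoint. Draw the resulting graph without crossings, with its vertices on a line called the spine. Each edge is drawn as a curve made of arcs in $m$ half-planes bounded by the spine. Such a drawing can be computed with $O(|E|)$ arcs for planar graphs and $m=2$ [15, 5], and with $O(|E|\log|E|)$ arcs for all graphs and $m=3$ [8, 6].

Two local changes create no crossings. Arcs that end at one spine point can be pulled apart to consecutive spine points, and a curve can be extended by short arcs on any pages.

At each midpoint, pull the two curves apart and extend them towards each other until they end at consecutive spine points, their *tips*. Do this so that each curve has consecutive arcs on pages $m-1$ and $m$, and has its last arc on page $m+1-c$. At each vertex of $G$, pull the curves apart and join their ends to a new spine point, the *center*, by arcs on one page. Merge consecutive arcs of a curve that lie on the same page. We now have disjoint stars, one per vertex of $G$.

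Thicken each star into a narrow band, so that each of its spine points becomes two consecutive points. At a center or a tip, close the band by a link on a page not yet used there, choosing page $c$ at the tips. The boundary of each band is a single cycle. Conditions 1–3 follow, with the two tips of an edge forming its block.

For condition 4, suppose first that $m=2$. Each page is a non-crossing perfect matching, so every link joins an odd point to an even point. The links of a ring alternate between the pages, so we can orient all links on page $c$ from odd to even. The left end of every cap is odd, as required.

If $m=3$, orient the rings arbitrarily. If a cap points left, insert a short arc between the last two arcs of its curve, on the page that neither of them uses. A thickened arc reverses the left-to-right order of the two sides of the band. Hence this reverses the cap in question and no other cap. □

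## 3. THE SEATING PROBLEM

### 3.1 Seats and Items

From a layout we build a sequence of *seats* and a set of *items*. Each seat has a *rank*. Each item $i$ has a page, a volume and a *list* of seats. The first seat on the list is its *home* $f(i)$, and the last is denoted $z(i)$. Volumes are $U$ unless stated otherwise.

Every point is a seat of rank $m$. Consider a link $ff'$ with $f<f'$.

- If it is on page $m$, it gets one item of page $m$, with list $(f,f')$.
- If it is on a page $d<m$, it gets a private seat $z$ of rank $d$, placed after $f'$ and before the next point. It also gets two items of page $d$, with lists $(f,z)$ and $(f',z)$.

We then modify the blocks and give each seat $y$ an integer time $g(y)$ with $0<g(y)<T$. There are two variants.

**The size variant** ($c=m$). In each block, add two seats $y_1,y_2$ of rank $m$ just before $f_3$. Replace the items of the two caps by the following items of page $m$.

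- The cap $f_1f_2$ gets the private seat $y_1$ and items $i_1,i_2$ with lists $(f_1,y_1)$ and $(f_2,y_1)$.
- The cap $f_3f_4$ gets the private seat $y_2$ and an item $i_3$ of volume $2U$ with list $(y_2,f_3,f_4)$.

Point $f$ has time $8f$, and a seat of rank $d<m$ following it has time $8f+d$. Both $y_1$ and $y_2$ have time $8f_2+4$. Let $T$ be the least multiple of $b$ that is at least $8N+8$.

**The weight variant** ($c=1$). In each block, let $z$ and $z'$ be the private seats of $f_1f_2$ and $f_3f_4$. Move $z$ so that the order is $f_1,f_2,f_3,f_4,z',z$. Write $i_1,\dots,i_4$ for the items of page 1 with homes $f_1,\dots,f_4$.

These six seats form a *group*, and every seat outside the blocks is a group by itself. Let $\Lambda=400N^2$. The seats of the $j$th group get consecutive times starting at $j\Lambda$. Let $T=2N\Lambda$ and $\mu=1/(100N)$.

In both variants there are at most $2N\le T$ seats and at most $2N$ items. A seat is *open* to an item $i$ if it does not precede $f(i)$ and its rank is at least the page of $i$.

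**DEFINITION 3.1.** *A seating $\varphi$ distributes the volume of each item $i$ in integer amounts $\varphi(i,y)\ge0$ over seats open to it, so that each seat receives $U$. It is proper if every item uses only seats on its list. It is whole if $q_d$ divides $\varphi(i,f)$ for every point $f$ and every item $i$ of page $d$. Given rates $\rho(i)$, its cost is*
$$\mathrm{cost}(\varphi)=\sum_{i,y}\varphi(i,y)\,\rho(i)\,g(y).$$

For $I\subseteq V$ define a proper seating $\varphi_I$ as follows. The items of each link of ring $v$ fill the forward end of the link if $v\in I$, and its backward end otherwise. Their remaining volume fills the private seat of the link, if there is one.

**LEMMA 2.** *Every proper and whole seating is $\varphi_I$ for some $I\subseteq V$.*

PROOF. In a proper seating, the items of a link fill its private seat and place volume exactly $U$ on its two ends. Every point receives $U$ from its two links. Hence all links of a ring place the same amount $\xi$ on their forward ends. At a point with links on pages $m-1$ and $m$, one of $\xi$ and $U-\xi$ is divisible by $q_{m-1}$ and the other by $q_m$. These numbers are coprime and have product $U$, so $\xi\in\{0,U\}$. □

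### 3.2 Prices

We next choose rates under which the proper seatings are exactly the cheapest ones. We start with a single page.

**LEMMA 3.** *Fix a page $d$. In polynomial time we can compute a price $h_d(y)\in[-1,0]$ for every seat of rank at least $d$, and a line $\ell_i(t)=-s_i\,(t-g(f(i)))$ for every item $i$ of page $d$, with the following properties.*

1. *Seats of rank greater than $d$ have price $0$.*
2. *$1/T\le s_i\le 1/(g(z(i))-g(f(i)))$.*
3. *For every seat $y$ open to $i$, the difference $h_d(y)-\ell_i(g(y))$ is $0$ if $y$ is on the list of $i$, and is at least $1/(2T^2)$ otherwise.*

PROOF. We consider only items of page $d$. Call a seat a *target* if it occurs on a list in a position other than the first. Targets have rank $d$ and distinct times, and no target is a home. The homes of different items have distinct times.

Say that $i$ *covers* $y$ if $f(i)<y\le z(i)$ in the seat order. Since links do not cross, the ranges of items that cover a common seat are nested. Add a dummy item whose home has time $0$, whose last seat has time $T$, and whose line is $-t/T$.

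We process the items in the order of their homes. The *parent* of $i$ is the item $j$ with the latest home among those that cover $f(i)$. By nesting, $z(i)\le z(j)$. Let $\tau_i=g(z(i))$ if $z(i)=z(j)$, and let $\tau_i=g(z(i))+\frac12$ otherwise. We choose $\ell_i$ to meet $\ell_j$ at time $\tau_i$, that is,
$$s_i=s_j\cdot\frac{\tau_i-g(f(j))}{\tau_i-g(f(i))}.\tag{2}$$
By induction $s_i\ge1/T$, and
$$\ell_i(t)-\ell_j(t)=(s_i-s_j)(\tau_i-t),\qquad s_i-s_j\ge 1/T^2.\tag{3}$$
It follows from (3), again by induction, that $\ell_i(t)\ge-1$ for $t\le g(z(i))$. This proves property 2.

A seat $y$ that is not a target gets price $0$, which gives property 1. If such a seat comes after $f(i)$, then its time is strictly larger, so $\ell_i(g(y))\le-1/T$. Property 3 therefore holds for $y$.

Now let $y$ be a target. Ordered by their homes, the items that cover $y$ form a chain in which each is the parent of the next. Those with $y$ on their list form a nonempty final segment of the chain. By (3), the values $\ell_i(g(y))$ do not decrease along the chain. They increase by at least $1/(2T^2)$ on entering the final segment, and they are constant on it. Let $h_d(y)$ be this constant. Property 3 then holds for all items that cover $y$.

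Finally, suppose that $z(i)$ precedes $y$. Then $g(y)\ge\tau_i+\frac12$. By (3), at time $g(y)$ the line of $i$ lies at least $1/(2T^2)$ below that of its parent. Repeating this until we reach an item that covers $y$ proves property 3 for $i$. □

**LEMMA 4.** *Let $\gamma=T^{-11}$. In polynomial time we can compute rates with*
$$T^{-10}\le\rho(i)\le 1/(g(z(i))-g(f(i)))$$
*such that all proper seatings have the same cost, and every other seating costs at least $\gamma$ more. Moreover, in each block:*

1. *in the size variant, $\rho(i_1)+\gamma\le\rho(i_3)\le\rho(i_2)$;*
2. *in the weight variant, $\rho(i_2)-\rho(i_1)\ge2\mu$ and $\rho(i_4)-\rho(i_3)\ge2\mu$.*

PROOF. Let $\kappa=T^{-4}$, and give a seat $y$ of rank $d$ the price $H(y)=\kappa^{d-1}h_d(y)$. For an item $i$ of page $d$, let $\hat\ell_i$ be the line with $\hat\ell_i(g(y))=H(y)$ for $y=f(i)$ and for $y=z(i)$. Define $\rho(i)$ to be the negative of its slope.

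If $d=m$, then $\hat\ell_i=\kappa^{m-1}\ell_i$. If $d<m$, then $H$ equals $\kappa^{d-1}h_d$ on seats of rank $d$, and is smaller by at most $\kappa^d$ on seats of higher rank. Thus $\hat\ell_i$ is within $\kappa^dT$ of $\kappa^{d-1}\ell_i$ on $[0,T]$, and
$$s_i-\kappa\le\rho(i)/\kappa^{d-1}\le s_i.$$
This gives the stated bounds on the rates.

For $y$ open to $i$, let $\mathrm{slack}(i,y)=H(y)-\hat\ell_i(g(y))$. The slack is zero on the list of $i$. Elsewhere it is at least $\kappa^{d-1}\big(1/(2T^2)-\kappa(T+1)\big)\ge\gamma$. We have
$$\mathrm{cost}(\varphi)=\sum_{i,y}\varphi(i,y)\big(\hat\ell_i(0)-H(y)+\mathrm{slack}(i,y)\big).$$
The first two terms contribute the same amount for every seating. This proves the claim about costs.

In the size variant, $i_1$ and $i_3$ have the same parent $j$, and $i_1$ is the parent of $i_2$. Equation (2) gives $s_{i_3}-s_{i_1}=\frac{24}{25}s_j$ and $s_{i_2}=3s_{i_1}$. Since $1/T\le s_j\le s_{i_1}$, multiplying by $\kappa^{m-1}$ proves part 1.

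In the weight variant, the home of the parent of $i_1$ has time at most $g(f_1)-\Lambda$. Equation (2) gives $s_{i_1}\ge\Lambda/(5.5\,T)=1/(11N)$. It also gives $s_{i_2}=\frac54s_{i_1}$, $s_{i_3}\ge s_{i_2}$ and $s_{i_4}=2s_{i_3}$. Both differences in part 2 are therefore at least $1/(44N)-\kappa\ge2\mu$. □

The next observation lets us cancel unwanted terms that are linear in $\chi$.

**PROPOSITION 1.** *Given numbers $\lambda_v$, we can add $\sum_v\lambda_v\chi_v$ plus a constant to $\mathrm{cost}(\varphi_I)$ by changing, for each $v$, the rate of one item of page $m-1$ by at most $|\lambda_v|$. The cost of any seating changes by at most $T\sum_v|\lambda_v|$.*

PROOF. Take an item of page $m-1$ on ring $v$. In $\varphi_I$ it sits at some time $t_1$ if $v\in I$, and at a different time $t_0$ otherwise. Add $\lambda_v/(U(t_1-t_0))$ to its rate. □

We call this *tuning*. We will always have $\sum_v|\lambda_v|=O(T^{-13})$. The tuned rates then lie in $(0,2)$, and every improper seating still costs at least $\gamma/2$ more than every proper one.

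## 4. HARDNESS FOR TWO SIZES

We use the size variant, with parameters
$$\eta=T^{-16},\qquad \theta=T^{-41},\qquad \Delta=T^{30},\qquad D=T^{46},\qquad L=T^{59}.$$
The rates are tuned by numbers with $\sum_v|\lambda_v|=O(T\Delta/L)$, which we choose in the proof of Lemma 7.

**Windows.** We reserve the following intervals for the seats.

- A point $f$ gets the window $[Lg(f),\,Lg(f)+U)$.
- A seat $z$ of rank $d<m$ gets $k=U/q_d$ windows of length $q_d$. They start at the times $Lg(z)+(2j-k-1)D$ for $1\le j\le k$.
- The seats $y_1,y_2$ of a block share a *core*. With $t=Lg(y_1)$, it consists of the windows $[t,\,t+2U-1)$ and $[t+2U-1+\Delta,\,t+2U+\Delta)$.

A *site* is a core or a single window outside the cores. Different sites are at distance at least $D$.

**Blockers.** The rest of $[0,LT)$ splits into intervals of length $b$, because $b$ divides $T$ and every $q_d$. At the start of each such interval we release a *blocker* of size $b$ and weight $ab+1$.

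**Ordinary jobs.** The volume of an item $i$ of page $d$ is cut into jobs of size $q_d$. Such a job $x$ has rate $\rho(x)=\rho(i)$ and weight $p(x)(1+\eta\rho(x))$. It is released at the start of the window of its home.

The item $i_3$ of each block is an exception. One of its jobs, the *eager* job, is released at $t+U-1$ and has the slightly smaller rate $\rho(i_3)-\theta$. Its other jobs are released at $t+U$.

The ordinary jobs have the same total size as the windows. Each $\varphi_I$ is realized by a schedule that starts every blocker on release and runs the jobs of $y_1$ before those of $y_2$ in each core.

Fix an optimal priority schedule. It never idles unnecessarily, so it also fills $[0,LT)$ exactly. It switches jobs only at integer times, so we can speak of unit *slots*.

**LEMMA 5.** *The optimal schedule runs every blocker in its own interval.*

PROOF. Let $t_1<t_2<\cdots$ be the slots used by blockers, and let $\bar t_1<\bar t_2<\cdots$ be the slots outside the windows. The release dates imply $t_j\ge\bar t_j$. Let $Z=\sum_j(t_j-\bar t_j)$.

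The $k$th blocker to finish does so no earlier than slot $t_{kb}$. Also $t_j-\bar t_j\le t_{kb}-\bar t_{kb}$ for $(k-1)b<j\le kb$. Hence running all blockers in their own intervals saves at least $(ab+1)Z/b$ on the blockers.

To do so, exchange the contents of slots $\bar t_j$ and $t_j$ for $j=1,2,\dots$, and then put the blockers in order. Each exchange delays one ordinary job by at most $t_j-\bar t_j$. Ordinary jobs weigh less than $a+1/b$, so optimality forces $Z=0$. Given $Z=0$, the release dates force each blocker into its own interval. □

The ordinary jobs therefore fill the windows. Up to a constant, the value of any such schedule is $A+B$, where
$$A=\sum_x\ \sum_{\text{slots of }x}\big(C(x)-\text{end of the slot}\big),\qquad B=\eta\sum_xp(x)\rho(x)C(x).$$
Both sums range over the ordinary jobs, and both are nonnegative.

**LEMMA 6.** *The optimal schedule runs each ordinary job within one site, and it realizes some $\varphi_I$.*

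PROOF. If every job stays within one site, then $A=O(T\Delta)$ and $B=O(\eta LT^2)$, so $A+B=O(T^{45})$. If some job uses two sites, then $A\ge D=T^{46}$. This proves the first claim.

We now read off a seating $\varphi$. A window of a seat of rank $d<m$ can hold only jobs of pages at most $d$, and no job runs in a site preceding that of its home. In the core of their block, the jobs of $i_3$ have at most $U+1$ slots available. They have size $a\ge2$, and $a$ divides $U$, so they use at most $U$ slots. Assign their volume to $y_2$, and split the rest of the core so as to fill $y_1$ and $y_2$. The result is a whole seating.

A job in seat $y$ has $C(x)=Lg(y)+O(D)$. Therefore
$$A+B=\eta L\cdot\mathrm{cost}(\varphi)+O(T\Delta+\eta TD+\eta\theta LT^2)=\eta L\cdot\mathrm{cost}(\varphi)+O(T^{31}).$$
Since $\eta L\gamma=T^{32}$, the seating is proper. Now apply Lemma 2. □

**LEMMA 7.** *For a suitable tuning, $\mathrm{OPT}=K-aT^2\alpha(G)+O(T)$, where $K$ is computable in polynomial time.*

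PROOF. Consider a schedule that realizes $\varphi_I$ and keeps each job within one site. Call the job that uses the last slot of a core its *late* job. It has size $a$ and completes at time $Lg(y_2)+\Delta+O(1)$. Every other job in a seat $y$ of rank $m$ completes at time $Lg(y)+O(1)$. The jobs in a seat $z$ of lower rank are identical, and their mean completion time is $Lg(z)+O(1)$. Hence, up to a constant independent of the schedule, its value is
$$\eta L\cdot\mathrm{cost}(\varphi_I)+a\eta\sum_{uv\in E}Q_{uv}+O(T),\tag{4}$$
where, in the block of $uv$,
$$Q_{uv}=\Delta\big(\rho(\text{late job})-\rho(i_3)\big)-\theta L\big(g(\text{seat of the eager job})-g(y_2)\big).$$

For fixed $I$, each $Q_{uv}$ can be minimized separately. Let $i$ be the item in $y_1$. It is $i_1$ if $u\in I$, and $i_2$ otherwise. Half of $i_3$ sits in $y_2$. The other half sits in $f_4$ if $v\in I$, and in $f_3$ otherwise. There are two options.

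1. *The eager job is outside the core.* The other jobs of $i_3$ then occupy all $U$ core slots from time $t+U$ on, so one of them is late. Thus $Q_{uv}=-\theta L(4+8\chi_v)$.
2. *The eager job is in the core.* If a job of $i_3$ is late, then $Q_{uv}\ge-\theta\Delta$, which is worse than option 1. If a job of $i$ is late, then $Q_{uv}=\Delta(\rho(i)-\rho(i_3))$. This value is attainable. Run the jobs of $i$ until $t+U-1$, preempt the last of them, run the jobs of $y_2$ starting with the eager one, and finish the preempted job in the last slot.

We compare the options using part 1 of Lemma 4. If $u\notin I$, then $\rho(i)\ge\rho(i_3)$ and option 1 is better. If $u\in I$, then option 2 gives at most $-\Delta\gamma=-T^{19}$. It is the better one, since $\theta L=T^{18}$. The minimum is therefore
$$Q_{uv}=-(1-\chi_u)\,\theta L\,(4+8\chi_v)-\chi_u\,\Delta\,\big(\rho(i_3)-\rho(i_1)\big).$$

This is $8\theta L\,\chi_u\chi_v$ plus an affine function of $\chi$ with coefficients $O(\Delta)$. It involves only rates of page $m$, which tuning does not change. Choose the $\lambda_v$ so that the total coefficient of each $\chi_v$ in (4) is $-a\eta\theta L=-aT^2$. Then $\sum_v|\lambda_v|=O(T\Delta/L)$, as promised. The best schedule realizing $\varphi_I$ has value
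$$K+aT^2\big(8e(I)-|I|\big)+O(T),$$
where $K$ collects the constants above.

Deleting one end of each edge inside $I$ leaves an independent set, so $|I|-e(I)\le\alpha(G)$. Hence the minimum of $8e(I)-|I|$ is $-\alpha(G)$, and Lemma 6 completes the proof. □

**THEOREM 1.** *Fix integers $a>b\ge1$. Preemptive weighted flow time on a single machine is strongly NP-hard when all sizes lie in $\{b,a\}$, all release dates are integers, and $W\le a+1$.*

PROOF. By scaling time we may assume that $a$ and $b$ are coprime. Computing $\alpha(G)$ is NP-hard for planar graphs [11]. Apply Lemma 7 with $m=2$. The instance has polynomially many jobs, and its weights lie in $[b,ab+1]$. Only the weights need to be rounded and scaled as in Section 1.1. □

## 5. HARDNESS FOR TWO WEIGHTS

We now encode the rates in the sizes. We use the weight variant, with $L=T^{15}$ and $\eta=T^{-19}$. The rates are tuned by numbers with $\sum_v|\lambda_v|=O(T^2/L)$, which we choose in the proof of Lemma 10.

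**The base instance.** A blocker now has size $b$ and weight $a$. It owns an interval of length $b$ and is released at the start of that interval. Starting at time $0$, we lay out blocker intervals and windows without gaps. For each seat $y$ in order, we first place $L(g(y)-g')$ blockers, where $g'$ is the time of the previous seat, or $0$ for the first seat. We then place the windows of $y$:

- a point gets one window of length $U$;
- a seat of rank $d<m$ gets $U/q_d$ windows of length $q_d$, separated by single blockers.

After the last seat $y$ we place $L(T-g(y))$ more blockers.

An item of page $d$ is cut into jobs of size and weight $q_d$, released at the start of the window of its home. These jobs inherit the rate of their item, and blockers have rate $0$. In this section $p$ and $r$ refer to the base instance. For a job set $S$ let $\rho(S)=\sum_{x\in S}p(x)\rho(x)$, so that $0\le\rho(S)=O(T)$.

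**The perturbed instance.** For each edge $e$, call the last blocker before the seat $z'$ of its block the *probe* $x_e$. We will choose a threshold $t_e$ with $0\le t_e=O(T)$. We make three changes to the base instance:

- the size of every job $x$ is multiplied by $1-\eta\rho(x)$;
- the release of the first blocker is delayed by $\eta T^2$;
- the release of each probe $x_e$ is delayed by $\eta(T^2-t_e)$.

We write $M_0,F_0$ for the quantities of Section 1.1 in the base instance, and $M,F$ for those in the perturbed instance.

Call an order *tidy* if, in the base instance, running the jobs back to back in this order from time $0$ is feasible and starts every blocker on release. A tidy order tiles the windows with unpreempted jobs, and so defines a whole seating. Every $\varphi_I$ arises in this way.

**LEMMA 8.** *Every order that minimizes $F$ is tidy.*

PROOF. We have
$$\begin{aligned}F_0(\pi)&=\sum_xp(x)M_0(S_x)+(a-b)\sum_{\text{blockers }x}M_0(S_x)\\&\ge\sum_xp(x)\,p(S_x)+(a-b)\sum_{\text{blockers }x}\big(r(x)+b\big).\end{aligned}$$
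The last expression does not depend on $\pi$, and equality holds exactly for the tidy orders. Since $F_0$ is an integer, every other order is worse by at least $1$. The perturbation changes each $M_0(S)$ by $O(\eta T^2)$, and the total weight is $O(LT)$. Hence $|F-F_0|=O(1/T)$. □

**LEMMA 9.** *In a tidy order, every job $x$ that is not a probe satisfies*
$$M(S_x)=p(S_x)+\eta\big(T^2-\rho(S_x)\big).$$
*For a probe $x_e$, the right side has the additional term $\eta\max\{0,\rho(S_{x_e})-t_e\}$.*

PROOF. The base data are integers and the perturbation is $o(1)$. So any set $X$ that attains $M(S_x)$ also attains $M_0(S_x)=p(S_x)$. In the back-to-back schedule, the jobs of such a set fill the interval $[r(X),p(S_x))$. Thus $X$ is a suffix of $S_x$, and its first job is released at $r(X)$.

The suffix $X=S_x$ gives the displayed value, which exceeds $p(S_x)$. A suffix whose first job is not delayed gives at most $p(S_x)$.

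The remaining suffixes start with a probe $x_e$. The job that follows $x_e$ sits in $z'$, which is not a home, so this job was released before $x_e$ and cannot belong to $X$. The only possibility is $x=x_e$ and $X=\{x_e\}$. This set gives $p(S_x)+\eta(T^2-t_e)$. □

**LEMMA 10.** *For suitable thresholds and tuning, $\mathrm{OPT}=K-a\eta\mu\,(\alpha(G)+o(1))$, where $K$ is computable in polynomial time.*

PROOF. Take a tidy order $\pi$ with seating $\varphi$. If $x$ sits in seat $y$, then $x$ and its successors have total weight $aL(T-g(y))+\omega(x)$, where $\omega(x)=O(T)$. Substitute Lemma 9 into (1) and exchange the order of summation. Up to a constant, $F(\pi)/\eta$ equals
$$aL\cdot\mathrm{cost}(\varphi)-R+a\sum_{e\in E}\max\{0,\rho(S_{x_e})-t_e\},\tag{5}$$
where $R=\sum_xp(x)\rho(x)\omega(x)$, summed over the jobs that are not blockers. The last two terms of (5) are $O(T^2)$, whereas $L\gamma=T^4$. An optimal order therefore has a proper seating, which is some $\varphi_I$ by Lemma 2.

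Tuning changes the last two terms of (5) by $O(T^3/L)=o(\mu)$. We may thus evaluate them with the untuned rates.

In $\varphi_I$ each item fills one seat, and every seat holds weight $U$. The contribution of an item to $R$ therefore depends only on its own seat. So $R$ is an affine function of $\chi$, and the absolute values of its coefficients sum to $O(T^2)$. Choose the $\lambda_v$ so that the first two terms of (5) add up to $-a\mu|I|$ plus a constant. Then $\sum_v|\lambda_v|=O(T^2/L)$, as promised.

It remains to choose $t_e$ for an edge $e=uv$. In $\varphi_I$, three kinds of items are seated before $z'$.

- All items whose entire list precedes $z'$. These do not depend on $I$.
- Two items of the block, namely $i_2$ if $u\in I$ and $i_1$ otherwise, and $i_4$ if $v\in I$ and $i_3$ otherwise.
- Some items whose two seats lie in different groups. By Lemma 4 each has rate at most $1/(\Lambda-5)\le2/\Lambda$, so their total rate is at most $4N/\Lambda=\mu$.

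It follows that
$$\rho(S_{x_e})=U\,(\beta_0+\beta_1\chi_u+\beta_2\chi_v+\nu),\qquad 0\le\nu\le\mu.$$
Here $\beta_0,\beta_1,\beta_2$ do not depend on $I$, and $\beta_1,\beta_2\ge2\mu$ by part 2 of Lemma 4. Set
$$t_e=U\,(\beta_0+\max\{\beta_1,\beta_2\}+\mu).$$
Then $\max\{0,\rho(S_{x_e})-t_e\}$ is at least $\mu$ if both $u$ and $v$ are in $I$, and is zero otherwise.

Up to a constant and an error of $o(\mu)$, expression (5) is therefore at least $a\mu\,(e(I)-|I|)$, with equality for independent sets. Its minimum is $-a\mu\,\alpha(G)$. □

**THEOREM 2.** *Fix a rational $W>1$ and $\delta>0$. Preemptive weighted flow time on a single machine is strongly NP-hard when all weights lie in $\{1,W\}$ and $P\le W+\delta$.*

PROOF. Write $W=a/b$ in lowest terms, and apply Lemma 10 with $m=2$ to a planar graph. The weights are $b$ and $a$, and every size is within $o(1)$ of $b$ or $a$. Only the sizes and release dates need to be rounded and scaled as in Section 1.1. □

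## 6. LOWER BOUNDS ON RUNNING TIME

Under ETH, $\alpha(G)$ cannot be computed in $2^{o(|V|+|E|)}$ time for general graphs [14], nor in $2^{o(\sqrt{|V|})}$ time for planar graphs [4, Chapter 14]. The hypothesis itself is due to Impagliazzo and Paturi [13].

**THEOREM 3.** *Assume ETH. Then preemptive weighted flow time on a single machine cannot be solved exactly*

1. *in $n^{o(n_w/\log^2n_w)}$ time when all sizes lie in $\{1,2,3\}$, or*
2. *in $n^{o(n_p/\log^2n_p)}$ time when all weights lie in $\{1,2,3\}$.*

*With $\{1,2\}$ in place of $\{1,2,3\}$, the same holds with exponents $o(\sqrt{n_w}/\log n_w)$ and $o(\sqrt{n_p}/\log n_p)$. All four bounds hold for polynomially bounded integer data with $P,W=O(1)$.*

PROOF. Both reductions produce $n=N^{O(1)}$ jobs. Apart from the eager jobs, all jobs of an item have the same size and weight, and so do all blockers. Hence $n_p$ and $n_w$ are $O(N)$.

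For $m=3$ we have $N=O(|E|\log|E|)$. By Lemma 7 or Lemma 10, an algorithm as in part 1 or part 2 would compute $\alpha(G)$ in $2^{o(N/\log N)}=2^{o(|E|)}$ time. For $m=2$ we have $N=O(|V|)$, and the stated algorithms would compute $\alpha(G)$ for planar graphs in $2^{o(\sqrt{|V|})}$ time. □

**COROLLARY 1.** *Neither the case in Theorem 1 nor the case in Theorem 2 has an FPTAS unless P = NP. Under ETH there is a constant $c_0>0$ such that neither has an approximation scheme running in $n^{O(1/\epsilon^{c_0})}$ time.*

PROOF. This is the usual argument for strongly NP-hard problems [10]. After scaling, the optimal weighted flow time is an integer smaller than $|V|^{c_1}$ for some constant $c_1$. A $(1+\epsilon)$-approximation with $\epsilon=|V|^{-c_1}$ determines it, and hence determines $\alpha(G)$. For the second claim take $c_0<1/(2c_1)$. □

## 7. CONCLUSIONS

Weighted flow time is polynomial when the numbers of sizes and weights are both constant. We have shown that it is strongly NP-hard if only one of them is constant, even when that constant is two.

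Several questions remain. For sizes 1 and 2, the best exponent of an exact algorithm lies, under ETH, between roughly $\sqrt{n_w}$ and $n_w$. The planar structure of our instances suggests looking for an algorithm based on separators. Our constant $c_0$ is very small, and it would be interesting to find the right dependence on $\epsilon$ when $P$ and $W$ are bounded. Finally, our construction needs two stacks, so it does not address the case $P=1$ raised in [3].

## 8. REFERENCES

[1] A. Armbruster, L. Rohwedder, and A. Wiese. A PTAS for minimizing weighted flow time on a single machine. In *Proceedings of STOC*, 2023.

[2] J. Batra, N. Garg, and A. Kumar. Constant factor approximation algorithm for weighted flow time on a single machine in pseudo-polynomial time. In *Proceedings of FOCS*, 2018.

[3] C. Chekuri and S. Khanna. Approximation schemes for preemptive weighted flow time. In *Proceedings of STOC*, 2002.

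[4] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[5] E. Di Giacomo, W. Didimo, G. Liotta, and S. K. Wismath. Curve-constrained drawings of planar graphs. *Computational Geometry*, 30, 2005.

[6] V. Dujmović and D. R. Wood. Stacks, queues and tracks: Layouts of graph subdivisions. *Discrete Mathematics and Theoretical Computer Science*, 7, 2005.

[7] J. Elffers and M. de Weerdt. Scheduling with two non-unit job lengths is NP-complete. arXiv:1412.3095.

[8] H. Enomoto and M. S. Miyauchi. Embedding graphs into a three page book with $O(m\log n)$ crossings of edges over the spine. *SIAM Journal on Discrete Mathematics*, 12, 1999.

[9] U. Feige, J. Kulkarni, and S. Li. A polynomial time constant approximation for minimizing total weighted flow-time. In *Proceedings of SODA*, 2019.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

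[11] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[12] K. Heeger and D. Hermelin. Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740, 2024.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[15] M. Kaufmann and R. Wiese. Embedding vertices at points: Few bends suffice for planar graphs. *Journal of Graph Algorithms and Applications*, 6, 2002.

[16] J. Labetoulle, E. L. Lawler, J. K. Lenstra, and A. H. G. Rinnooy Kan. Preemptive scheduling of uniform machines subject to release dates. In *Progress in Combinatorial Optimization*. Academic Press, 1984.

[17] J. K. Lenstra, A. H. G. Rinnooy Kan, and P. Brucker. Complexity of machine scheduling problems. *Annals of Discrete Mathematics*, 1, 1977.

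[18] L. Rohwedder and A. Wiese. A $(2+\epsilon)$-approximation algorithm for preemptive weighted flow time on a single machine. In *Proceedings of STOC*, 2021.

[19] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 16, 1968.

[20] J. Sgall. Open problems in throughput scheduling. In *Proceedings of ESA*, 2012.

[21] A. Wiese. Fixed-parameter approximation schemes for weighted flowtime. In *Proceedings of APPROX*, 2018.
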